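# The Cost of Object Identity in Datalog: Trading Program Size for Auxiliary Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under object identity, different terms of a clause must denote different objects. Every Datalog program can be rewritten for this semantics by replacing each clause with $k$ terms by up to $B_k$ clauses, where $B_k$ is the Bell number. This paper determines the worst-case cost of the best possible rewriting. We consider safe, negation-free programs whose input and goal predicates have bounded arity. The rewriting may use recursion, invented predicates of any arity, and $c$ auxiliary constants that do not occur in the data. Its cost is $\max\{1,B_k/c!\}$, up to a factor $2^{O(k)}$ and a polynomial in the size of the program. Without auxiliary constants, the known expansion is therefore essentially optimal. With $k$ of them, a rewriting of polynomial size always exists. The threshold for polynomial size lies at $k-k\ln\ln k/\ln k\pm O(k/\ln k)$ constants. The lower bounds use no complexity assumption. We also show that constant-free Boolean clauses of bounded arity without repeated predicates have constant-free rewritings of quasi-polynomial size exactly when their treewidth is polylogarithmic.

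## 1. Introduction

A system that synthesizes a logical theory from examples has to commit to a language. Restricting the language can make the search easier, but it carries two risks. The intended theory may no longer be expressible, or it may be expressible only at a size that no system could produce.

*Object identity* is a restriction of this kind: it requires the different terms of a clause to stand for different objects. Semeraro et al. [98] base their framework for incremental theory revision on it, because it gives a search space with well-behaved refinement operators. They exclude the first risk by proving that every Datalog program has an equivalent under object identity (their Proposition 1 and Corollary 1). Their proof lists all the ways in which the terms of a clause can coincide. For a clause with $k$ variables, the number of ways is the Bell number $B_k=k^{(1-o(1))k}$.

The second risk remains. The size of this expansion might be a defect of one algorithm, or of the decision not to invent predicates. It might also be inherent in object identity. This paper shows that the answer depends on the number $c$ of auxiliary constants available to the translation. For input and goal predicates of bounded arity, the worst-case cost is

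$$\max\{1,\;B_k/c!\},$$

up to a factor $2^{O(k)}$ and a polynomial in the size of the program. Thus predicate invention and recursion alone save almost nothing. Predicate invention together with $k$ constants makes the translation polynomial, and keeps a non-recursive program non-recursive.

The factorial has the same origin in both bounds. Under object identity, a clause can pass on a tuple without inspecting it only if the equalities within the tuple are fixed in advance. All arrangements of $c$ constants satisfy the same equalities, so they form a memory with $c!$ states. The upper bound stores in this memory the equalities that the expansion would spell out. The lower bound shows that no use of the constants does substantially better.

Reading different variables as different objects goes back at least to [Hintikka, 56]. The same reading, with a similar expansion, is used for learning Horn theories in [Khardon, 99]. We know of no earlier bounds on the size of translations that may invent predicates. The closest result in spirit concerns ontological query rewriting [Gottlob et al., 14]. There, monotone circuits give exponential lower bounds, while two extra constants permit polynomial rewritings in important cases. Here no bounded number of constants suffices. Storing information in the arrangement of distinct names also occurs in hardness proofs for register automata [Murawski et al., 17]. The tools taken from circuit complexity are credited in Section 5.

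Section 2 fixes the language and Section 3 states the main results. Sections 4 and 5 present the upper and the lower bound. Section 6 applies them to individual clauses. All proofs are in the Appendix.

## 2. The Representation Language

A *program* is a finite set of function-free definite clauses. Clauses are *safe*: every variable of the head occurs in the body. Some predicates are *input* predicates, which occur in no head, and one predicate is the *goal*. The others are *invented*. A *database* is a finite set of ground input atoms, and its constants are called *objects*. We write $P(D)$ for the set of goal atoms derivable by the program $P$ from the database $D$. A program is *hierarchical* if no predicate depends on itself.

We use three measures of a program $P$.

- Its *size* $|P|$ is the number of occurrences of predicates and terms.
- Its *width* is the largest number of different terms in a clause.
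- Its *external arity* is the largest arity of an input or goal predicate.

The arity of invented predicates is unrestricted. Unlike [Semeraro et al., 98], we allow predicate invention and recursion, and we do not require clauses to be linked. Our lower bounds hold all the more for translations that obey such restrictions.

## 3. Object Identity and the Cost of a Translation

**Definition 1 (OI reading).** An *OI-instance* of a clause is a ground instance in which the different terms of the clause have different values. We write $Q^{OI}(D)$ for the set of goal atoms derivable from $D$ by the OI-instances of the clauses of $Q$.

This is the semantics of Datalog$^{OI}$ in [Semeraro et al., 98]. A variable may take as its value a constant that occurs only in other clauses.

**Definition 2 (Translation).** A *translation of $P$ with $c$ auxiliary constants* is a program $Q$ such that:

- $Q$ has the same input and goal predicates as $P$;
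- at most $c$ constants of $Q$, called *auxiliary*, do not occur in $P$;
- $Q^{OI}(D)=P(D)$ for every database $D$ that contains no auxiliary constant.

The least size of such a program is denoted by $\mathrm{oi}_c(P)$.

The expansion of Semeraro et al. gives $\mathrm{oi}_0(P)\le B_k|P|$ for programs of width $k$. Our main results follow. Hidden constants are absolute.

**Theorem 1 (Upper bound).** Let $P$ have width at most $k$ and external arity at most $a$. For every $c\ge0$,

$$\mathrm{oi}_c(P)\;\le\;B_a\cdot|P|^{O(1)}\cdot\max\Big\{1,\;2^{O(k)}\frac{B_k}{c!}\Big\}.$$

A translation of this size can be computed in time polynomial in the bound. It is hierarchical if $P$ is.

The dependence on $a$ cannot be avoided. Under object identity, an atom matches only facts with its own pattern of equal arguments. Hence every translation of $goal\leftarrow R(x_1,\dots,x_a)$ contains at least $B_a$ atoms.

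**Theorem 2 (Lower bound).**

(a) For all large $k$ there is a constant-free hierarchical program $P_k$ of width at most $k$ and size $2^{O(\log^2k)}$, with unary input predicates and a nullary goal, such that for every $c\ge0$

$$\mathrm{oi}_c(P_k)\;\ge\;2^{-O(k)}\frac{B_k}{c!}.$$

(b) Fix an integer $t>8$. For all large $k$ there is a single constant-free clause $C_{k,t}$ with at most $k$ variables, size $O(k^2)$, a nullary head and one input predicate, of arity $2t$, such that for every $c\ge0$

$$\mathrm{oi}_c(C_{k,t})\;\ge\;2^{-O(k)}\,k^{-8k/t}\,\frac{B_k}{c!}.$$

The two theorems locate the point at which translations become polynomial. Put $h(k)=k-k\ln\ln k/\ln k$.

**Corollary 1 (Threshold).** There is a constant $\gamma$ such that the following hold for all large $k$.

(a) If $c\ge h(k)+\gamma k/\ln k$, and in particular if $c\ge k$, then $\mathrm{oi}_c(P)\le B_a|P|^{O(1)}$ for every $P$ of width at most $k$ and external arity at most $a$.

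(b) If $c\le h(k)-\gamma k/\ln k$, then $\mathrm{oi}_c(P_k)\ge2^k$, which is superpolynomial in $|P_k|$.

## 4. The Upper Bound

A tuple can be described by the list of its different values and by its pattern of equalities. The list is compatible with object identity. The difficulty is where to keep the pattern.

Writing the pattern in binary, with two constants, does not help: the resulting tuple has a pattern of its own, which each clause would have to list. Suppose instead that a bit is written as $(\kappa_1,\kappa_2)$ or $(\kappa_2,\kappa_1)$. Then the single clause $S(z_1,z_2)\leftarrow T(z_1,z_2)$ passes it on, whatever its value. We develop this observation through an intermediate language with explicit memory.

**Definition 3 ($L$-bit program).** An *$L$-bit program* is a program, read under object identity, in which some invented predicates are declared to be *states*. A clause whose head is a state atom may carry a *label* $(i,b,b')$, with $0\le i<L$ and $b,b'\in\{0,1\}$. A ground state atom is derived together with a word $\omega\in\{0,1\}^L$, as follows.

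- In an unlabelled clause with a state head, all state atoms have the same word.
- In a clause labelled $(i,b,b')$, the head has a word $\omega$ with $\omega_i=b$. The state atoms of the body have the word obtained from $\omega$ by setting bit $i$ to $b'$.
- In a clause whose head is not a state atom, all state atoms have the word $0^L$.

Read from head to body, these clauses are instructions of an alternating machine, as in [Shapiro, 84]. Nearly the information-theoretic minimum of memory suffices to simulate a Datalog program.

**Proposition 1.** Let $P$ have width at most $k\ge1$ and external arity at most $a$. Then $P$ is equivalent to an $L$-bit program of size $B_a|P|^{O(1)}$, without auxiliary constants, for some $L\le\log_2B_k+5k+1$. This program is hierarchical if $P$ is.

The memory is then moved into an arrangement of constants. Bits that do not fit are kept in predicate names. Let

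$$M(c)=\sum_{m=1}^{c}\lfloor\log_2m\rfloor\;\ge\;\log_2c!-c .$$

**Proposition 2.** Let $T$ be an $L$-bit program and $c\ge0$. There is a program $Q$ with $c$ auxiliary constants and size

$$|T|\cdot(c+2)^{O(1)}\cdot2^{\max\{0,\,L-M(c)\}}$$

whose OI reading agrees with $T$ on all databases that avoid these constants. It is hierarchical if $T$ is.

## 5. The Lower Bound

On $n$ objects and $c$ constants, a clause has at most $(n+c)!$ OI-instances, however long it is. An ordinary clause with $k$ variables has $n^k$ instances on the objects. For $n$ near $k/\ln k$ and $c\le k$, the ratio of these two numbers is $B_k/c!$, up to a factor $2^{O(k)}$. We therefore need a clause that no ground program can evaluate with much fewer than $n^k$ rules. Grounding is also the route from Datalog to monotone circuits in [Afrati et al., 95].

**Definition 4 (Clique program).** Let $V_1,\dots,V_s$ be disjoint sets, called *parts*, of $q$ vertices each. A graph is given by input atoms $e_{uv}$, one for each pair of vertices from different parts. An *$(s,q)$-clique program* is a propositional definite program, possibly recursive, with at most two atoms in each body. It must derive its goal exactly when the graph has a clique with one vertex in each part.

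**Proposition 3.** For $s\ge3$ and $q\ge2$, every $(s,q)$-clique program has at least

$$\Big(\frac{q}{49\,s^6\ln^2(3sq)}\Big)^{s}$$

rules.

We claim no novelty for the method behind this proposition. It is the approximation method [Razborov, 85; Alon & Boppana, 87], with robust sunflowers [Rossman, 14; Alweiss et al., 21; Cavalar et al., 22] applied to random colourings, an idea found in [de Rezende & Vinyals, 25]. That the method extends to circuits with cycles is also known [Nakayama & Maruoka, 95]. We give a full proof because we need the exponent $s$ itself, for recursive programs. Unfolding the recursion first would lose half of it.

For $1\le t\le k/3$, put $s=\lfloor k/t\rfloor$ and let $\bar x_1,\dots,\bar x_s$ be disjoint $t$-tuples of different variables. The clause of Theorem 2 is

$$C_{k,t}:\qquad goal\;\leftarrow\;\bigwedge_{1\le i<j\le s}E(\bar x_i,\bar x_j).$$

The proof of Theorem 2 uses databases with fewer than $k$ objects. The need for linearly many constants does not depend on this.

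**Proposition 4 (Large databases).** Let $k$ be large and let $Q$ be a program with $c$ constants. Suppose that, for some $m_0$, the OI reading of $Q$ agrees with $C_{k,32}$ on all databases that avoid these constants and have at least $m_0$ objects. Then

$$|Q|+1\;\ge\;k^{\,k/(5(c+\sqrt k+2))}.$$

In particular, polynomial size requires $c=\Omega(k)$.

The system of [Semeraro et al., 98] turns to negation when definite clauses do not suffice. Our size bounds do not cover negation, but negation cannot make the translation of recursive programs efficient.

**Proposition 5 (Negation).** Fix $c$, and allow translations to use stratified negation. No polynomial-time algorithm computes a translation with $c$ auxiliary constants for every constant-free program with unary input predicates and a nullary goal.

## 6. Application to Individual Clauses

Theorem 2 concerns the worst case. For a natural class of clauses we can also say which members are expensive.

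**Definition 5 (Plain clause).** A clause is *plain* if it is constant-free, its head is a nullary goal, and its body atoms have pairwise different input predicates. Its *treewidth* is that of the graph joining two variables when they occur in a common atom.

**Theorem 3.** Let $C$ be a plain clause of treewidth $w$ and external arity at most $a$. For every $c\ge0$,

$$\mathrm{oi}_c(C)\;\le\;B_a\,|C|^{O(1)}\max\Big\{1,\;2^{O(w+1)}\frac{B_{w+1}}{c!}\Big\}.$$

Moreover, there are absolute constants $\eta>0$ and $w_0$ such that, if $w\ge w_0$,

$$\mathrm{oi}_c(C)\;\ge\;\frac{2^{w^{\eta}}}{(c+8)!}.$$

Taking $c=0$ gives the following at once.

**Corollary 2.** A family of plain clauses $C$ of bounded external arity has constant-free translations of size $2^{(\log|C|)^{O(1)}}$ if and only if its treewidth is $(\log|C|)^{O(1)}$.

## 7. Conclusions and Future Work

Every Datalog theory can be expressed under object identity. For bounded external arity, the worst-case cost of doing so is governed by $B_k/c!$. A learner that adopts object identity without auxiliary constants must produce enormous theories for some short targets, whatever definite clauses and predicates it invents. With predicate invention and as many auxiliary constants as a clause has terms, the restriction costs only a polynomial.

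We have not determined the cost over a single binary input predicate, or the exact cost when only large databases matter. Size bounds for translations with negation, and the gap between the two bounds of Theorem 3, also remain open.

## Appendix

**Estimates**

Let $\mu_k=\max_{1\le j\le k}j^{k-j}$. Then

$$\mu_k\le B_k\le2^k\mu_k.\tag{1}$$

For the first inequality, put $1,\dots,j$ in different blocks and distribute the other elements among them. For the second, a partition is determined by the least elements of its blocks and by the block of each other element.

Let $n_0=\lceil k/\ln k\rceil$, with $k$ so large that $n_0\ln n_0\ge k/2$. If $j\le n_0$, then $j^{k-j}\le n_0^k$. If $j=xn_0$ with $x>1$, then

$$j^{k-j}\le x^kn_0^k\,n_0^{-j}\le n_0^k\,e^{k(\ln x-x/2)}\le n_0^k .$$

Thus $n_0^{k-n_0}\le\mu_k\le n_0^k$. Since $n_0^{n_0}=2^{O(k)}$,

$$B_k=2^{\pm O(k)}n_0^k,\qquad \ln B_k=k\ln k-k\ln\ln k\pm O(k).\tag{2}$$

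**Proof (Proposition 1)**

We may assume $a\ge1$ and $a,k\le|P|$.

*Step 1: constants and domain.* In each clause, replace each constant $b$ by a new variable $x_b$ and add $Is_b(x_b)$ to the body. The width is unchanged. The facts $Is_b(b)$ go into the output, and from now on we treat $Is_b$ as an input predicate.

For each input predicate $R$ of $P$ and each pattern of equalities among its arguments, take an atom $R(\dots)$ of variables with that pattern. For each of its variables $y$, output $Dom(y)\leftarrow R(\dots)$. Under object identity, $Dom$ defines the set $\Delta$ of all values that occur in facts of these predicates. By safety, derivations of $P$ use only values in $\Delta$.

*Step 2: a normal form.* We rewrite $P$, under the ordinary reading and with variables ranging over $\Delta$, into clauses of the following forms. Here $\bar x=(x_1,\dots,x_m)$ consists of different variables, and all invented predicates have arity at most $k$.

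- (N1) $A(\bar x)\leftarrow A_1(\bar x),\dots,A_r(\bar x)$, with $r\ge0$.
- (N2) $A(\bar x)\leftarrow A'(\bar x,x_{m+1})$.
- (N3) $A(\bar x)\leftarrow A'(x_1,\dots,x_{m-1})$.
- (N4) $A(\bar x)\leftarrow A'(x_1,\dots,x_{i+1},x_i,\dots,x_m)$.
- (N5) $A(\bar x)\leftarrow x_i=x_l$.
- (N6) $A(\bar x)\leftarrow R(x_{i_1},\dots,x_{i_r})$, with $R$ an input predicate and $m\le a$.
- (N7) $goal(x_{i_1},\dots,x_{i_r})\leftarrow A(\bar x)$, with $m\le a$.

Forms (N2)–(N4) project a relation, add unconstrained coordinates and reorder coordinates. Forms (N1) and (N5) give intersections, unions and equality conditions.

For each clause $C$ of $P$, let $A_C$ hold of the assignments to the variables of $C$ that satisfy its body. It is the intersection of relations $A_{C,\beta}$, one for each body atom $\beta$. If $\beta$ is an input atom, we get $A_{C,\beta}$ from (N6) by adding and reordering coordinates.

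Otherwise $A_{C,\beta}$ is a union over the clauses $C'$ whose head has the predicate of $\beta$. Rename $C'$ apart from $C$. Equating its head with $\beta$, position by position, generates an equivalence relation on the variables of the two atoms. Every class meets both atoms. Starting from $A_{C'}$, do the following:

1. impose the equalities among the variables of $C'$;
2. project onto one variable from each class, and regard it as a variable of $\beta$ in that class;
3. add the other variables of $C$, impose the equalities among the variables of $C$, and reorder.

The arity never exceeds $k$. Finally, if the head of $C$ is a goal atom, project $A_C$ onto the head variables and apply (N7). The normal program has size $|P|^{O(1)}$ and is hierarchical if $P$ is.

*Step 3: codes.* Let $\bar v\in\Delta^m$, with $m\le k$. Let $\bar y=(y_1,\dots,y_j)$ list its different values in order of first occurrence, and define *indices* $p_i$ by $v_i=y_{p_i}$. The *code* of $\bar v$ consists of $m$ fields. Field $i$ is the bit $0$ if position $i$ is a first occurrence. Otherwise it is the bit $1$ followed by $p_i-1$, written with $\lceil\log_2j\rceil$ bits. The empty tuple has the empty code. By (1), any other code has length

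$$m+(m-j)\lceil\log_2j\rceil\le2k+\log_2B_k .$$

Put $L=\lceil\log_2B_k\rceil+5k$. For each invented predicate $A$ of the normal program, each $j$ up to its arity and each address $f<L$, introduce a $j$-ary state $A_{j,f}$. The pair $(A_{j,f}(\bar y),\omega)$ *represents* $A(\bar v)$ if $\bar y$ is the list of values of $\bar v$ and the code of $\bar v$ is written in $\omega$ cyclically from address $f$. The other bits are arbitrary.

*Step 4: passes.* We describe clauses as instructions, read from head to body. Every body also contains $Dom(y)$ for each variable $y$, which makes the clause safe. Bit $i$ is read by two clauses labelled $(i,0,0)$ and $(i,1,1)$ that lead to different states. It is set to $b'$ by two clauses labelled $(i,0,b')$ and $(i,1,b')$. The name of a state can hold a bounded number of integers of magnitude $k^{O(1)}$. Keeping a front address and a length there, we use the memory as a cyclic queue.

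A *pass* removes the fields of the code from the front, one at a time, and appends fields at the back. By counting the fields $0$, it knows $p_i$ when it removes field $i$. It can write the code of a new tuple whose indices it produces from left to right, because a position is a first occurrence exactly when its index exceeds all earlier ones. A *reading pass* writes back what it removes. It can remember a bounded number of indices, and whether their positions are first occurrences.

*Step 5: simulation.* Each normal clause is simulated with its own intermediate states, written $S$. Forms (N1)–(N6) start from $A_{j,f}(\bar y)$.

- (N1) Use the unlabelled clause $A_{j,f}(\bar y)\leftarrow(A_1)_{j,f}(\bar y),\dots,(A_r)_{j,f}(\bar y)$.
- (N2) There are $j+1$ alternatives. For each $p\le j$, one alternative appends the field for a repeated value $y_p$. The last uses $A_{j,f}(\bar y)\leftarrow S(\bar y,y_{j+1})$, where object identity makes $y_{j+1}$ a new value. A pass then rewrites the code for $j+1$ values and appends the field $0$.
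- (N3) A reading pass determines whether the last position is a first occurrence. If it is, drop the argument $y_j$. A second pass rewrites the code for the resulting number of values and omits the last field.
- (N4) A reading pass inspects positions $i$ and $i+1$, and a second pass outputs the indices with these positions exchanged. The order of first occurrences changes only if both positions are first occurrences. In that case $p_{i+1}=p_i+1$; we also exchange the arguments $y_{p_i}$ and $y_{p_i+1}$, and the second pass exchanges these two index values throughout.
- (N5) A reading pass finds $p_i$ and $p_l$. If they are equal, it ends with a clause whose body has only $Dom$ atoms. Otherwise it ends in a state that has no clause.
- (N6) A reading pass remembers all $m\le a$ indices and ends with $S(\bar y)\leftarrow R(y_{p_{i_1}},\dots,y_{p_{i_r}})$.
- (N7) For each of the $B_m$ index sequences, use $goal(y_{p_{i_1}},\dots,y_{p_{i_r}})\leftarrow S(\bar y)$. From $S$, write the code of that sequence from address $0$ and continue in $A_{j,0}$.

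In (N2)–(N4), control ends in the state of $A'$ for the new number of values and the new front address.

The queue never overflows. During a pass it holds a suffix of the old code and a prefix of the new one. With at most two exceptions, each new field is at most one bit longer than the old field in the same position. Every field has at most $1+\lceil\log_2k\rceil\le k$ bits. So the length exceeds that of the old code by at most $3k$.

*Step 6: correctness and size.* Take any representation of $A(\bar v)$. By Step 5, a derivation of it chooses a ground instance of a normal clause with head $A(\bar v)$, and every such instance can be chosen. The derivation then proceeds deterministically, either to the correct test or to representations of the body atoms. Induction on derivations, in each direction, shows that the representation is derivable if and only if $A(\bar v)$ is. By (N7), the goal atoms agree.

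Each normal clause needs $k^{O(1)}$ states, or $B_ak^{O(1)}$ in cases (N6) and (N7). Hence the size is $B_a|P|^{O(1)}$. Each simulation takes $k^{O(1)}$ steps, so a step counter in its state names makes it acyclic. The result is therefore hierarchical if $P$ is.

q.e.d.

**Proof (Proposition 2)**

Let $\kappa_1,\dots,\kappa_c$ be the auxiliary constants. If $c=0$, omit everything below that concerns them.

*Arrangements and digits.* Given digits $d_m\in\{1,\dots,m\}$ for $m\le c$, build a tuple as follows. At step $m$, append $\kappa_m$ and then exchange positions $m$ and $d_m$. This is the familiar shuffle [Knuth, 97]. It is a bijection between digit sequences and arrangements of the constants, since the last digit is the position of the last constant and the last step can be undone.

Suppose two digit sequences differ only at $m$, where they have $d$ and $d'$. After step $m$, the two tuples differ at most in positions $m$, $d$ and $d'$. Later steps act identically on both. Hence *changing one digit changes the arrangement in at most three positions*.

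*Reading digits.* For $d\le i\le c$, define predicates $Dig^m_{i,d}$ by the nullary fact $Dig^0_{i,d}$ and the clauses

$$Dig^m_{i,d}\big(\mathrm{sw}_{m,l}(z_1,\dots,z_{m-1},\kappa_m)\big)\leftarrow Dig^{m-1}_{i,d}(z_1,\dots,z_{m-1}).$$

Here $\mathrm{sw}_{m,l}$ exchanges positions $m$ and $l$. The index $l$ ranges over $1,\dots,m$, except that $l=d$ when $m=i$. The OI conditions hold automatically. So $Dig_{i,d}:=Dig^c_{i,d}$ defines the arrangements whose $i$th digit is $d$. In particular, $Dig_{1,1}$ defines all arrangements.

Let $\bar z=(z_1,\dots,z_c)$, and let $\rho$ range over the $O(c^3)$ permutations of positions that move at most three of them. The clauses

$$Same_{\rho,i}(\bar z)\leftarrow Dig_{i,d}(\bar z),\,Dig_{i,d}(\rho\bar z)\qquad(d\le i)$$

say that $\bar z$ and $\rho\bar z$ have the same $i$th digit.

*Storing the word.* The *bits of digit $m$* are the $\lfloor\log_2m\rfloor$ lowest bits of $d_m-1$. Every bit string of that length arises from some value of the digit. An arrangement $\pi$ thus carries $M(c)$ bits. Let $\omega(\pi)$ consist of the first $\min\{L,M(c)\}$ of them. The remaining bits of the memory form a word $\nu$ of length $\max\{0,L-M(c)\}$.

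Replace each state $S$ by predicates $S_\nu$ with $c$ further arguments. For every $\nu$, translate each clause with a state head as follows.

- *No label.* Give all state atoms the subscript $\nu$ and the arguments $\bar z$. Add $Dig_{1,1}(\bar z)$ to the body.
- *Label $(i,b,b')$, with bit $i$ in $\nu$.* If that bit of $\nu$ is $b$, proceed in the same way, but set it to $b'$ in the subscripts of the body.
- *Label $(i,b,b')$, with bit $i$ in digit $m$.* Take any $\rho$ and any $d,d'\le m$ such that $d$ has this bit equal to $b$, and the bits of $d'$ result from those of $d$ by setting it to $b'$. Use the subscript $\nu$ throughout. Give the head the arguments $\bar z$, and the state atoms of the body the arguments $\rho\bar z$. Add $Dig_{m,d}(\bar z)$, $Dig_{m,d'}(\rho\bar z)$ and all $Same_{\rho,l}(\bar z)$ with $l\ne m$.

In a clause whose head is not a state atom, give the state atoms the all-zero subscript and the ground arrangement whose digits are all $1$.

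*Correctness.* By safety and induction on derivations, the old argument positions never hold auxiliary constants, and the new ones always hold an arrangement. So the additional OI conditions are always satisfied, and the old ones are unchanged.

Every applicable instance of a translated clause gives an instance of the original clause, when $(\pi,\nu)$ is read as the word $\omega(\pi)\nu$. Conversely, take an instance of an original clause and any $(\pi,\nu)$ that carries the word of its head. The word of its body is obtained by changing $\nu$ or at most one digit of $\pi$. By the three-position property, some translated clause makes this change.

By induction, $S_\nu(\bar y,\pi)$ is derivable if and only if $S(\bar y)$ is derivable with the word $\omega(\pi)\nu$, and the other predicates of $T$ keep their meaning. For each $\nu$, each clause yields $(c+2)^{O(1)}$ clauses, each longer by a factor $(c+2)^{O(1)}$. No cycle of dependencies is introduced.

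q.e.d.

**Proof (Theorem 1)**

The bound increases with $k$, and a program of width $0$ is its own translation. So let $k\ge1$ be the width of $P$. Apply Proposition 1, and let $c_1$ be least with $M(c_1)\ge L$. Since $B_k\le k^k$, we have $c_1=O(k)$.

If $c\ge c_1$, apply Proposition 2 with $c_1$ constants; its last factor is $1$. Otherwise apply it with $c$ constants. Its last factor is then at most $2^{5k+1+c}B_k/c!=2^{O(k)}B_k/c!$. Both constructions are explicit and take time polynomial in the stated bound.

q.e.d.

**Proof (Proposition 3)**

Let the program have $N$ rules, and hence at most $3N$ atoms. We may assume $N\le q^s$. Put

$$r=\lceil6s\ln(3sq)\rceil,\qquad K=s^2r,\qquad\varepsilon=(3sq)^{-2s}.$$

A *transversal* has exactly one vertex in each part. A set is *small* if it is a proper subset of a transversal. There are at most $(q+1)^s$ small sets.

Let $\chi$ colour the vertices independently and uniformly with $s-1$ colours. Let $G_\chi$ join the vertices that lie in different parts and have different colours. This graph has no transversal clique. A set is *rainbow* if $\chi$ is injective on it. A family $F$ of small sets *forces* a small set $Y$ if

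$$\Pr[\,Y\text{ is rainbow and no member of }F\text{ is rainbow}\,]\le\varepsilon .$$

We attach a family $F_A$ of small sets to each atom $A$ of the program. Initially $F_{e_{uv}}=\{\{u,v\}\}$, and the other families are empty. Apply the following steps, adding one new set at a time, until neither adds anything.

(i) For a rule $A\leftarrow A_1,\dots,A_l$ and sets $X_i\in F_{A_i}$, add $\bigcup_iX_i$ to $F_A$ if it is small. For $l=0$ the union is empty.

(ii) If $F_A$ forces $Y$, add $Y$ to $F_A$.

*Claim 1: at the end, $F_{goal}$ is empty.* Each application of (ii) has an exceptional event of probability at most $\varepsilon$. The union of these events has probability at most $3q^s(q+1)^s\varepsilon<s^{-s}$. For $\chi$ outside this union, induction on the steps shows that $A$ is derivable from $G_\chi$ whenever $F_A$ has a rainbow member. Every small set is rainbow with probability at least $s^{-s}$. A member of $F_{goal}$ would therefore make the goal derivable from some $G_\chi$, which is impossible.

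*Claim 2: at the end, each $F_A$ has at most $(K+1)^s$ inclusion-minimal members.* Fix a set $J$ of $j\le s-1$ parts. Let $H$ consist of the minimal members that meet exactly these parts. It suffices to show that $|H|\le K^j$, and then to sum over $J$.

Suppose $|H|>K^j$. Write $H_Y$ for the members of $H$ that contain $Y$. Choose $Y$ maximal subject to $|H_Y|>K^{j-|Y|}$; the empty set satisfies this condition. Then $|Y|<j$, so $Y$ is a proper subset of a member of $H$. Let $H'=\{X\setminus Y:X\in H_Y\}$. By maximality, every set $U$ is contained in at most a fraction $K^{-|U|}$ of the members of $H'$.

Select each vertex independently with probability $\delta=1/((s-1)r)$. Let $\xi$ count the members of $H'$ that are selected entirely. For $X,X'$ independent and uniform in $H'$,

$$\frac{\mathbb E\,\xi^2}{(\mathbb E\,\xi)^2}=\mathbb E\,\delta^{-|X\cap X'|}\le\mathbb E\sum_{U\subseteq X}(\delta K)^{-|U|}\le\Big(1+\frac1{\delta K}\Big)^{j}\le e ,$$

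because $\delta K\ge s$. By the Cauchy–Schwarz inequality, $\Pr[\xi>0]\ge1/e$. The union of $r$ independent selections contains each vertex independently with probability at most $1/(s-1)$. Hence a selection with probability $1/(s-1)$ contains no member of $H'$ with probability at most

$$(1-1/e)^r\le e^{-r/3}\le\varepsilon .$$

Now condition on any colouring of $Y$ that makes it rainbow. Since $j\le s-1$, we can assign different colours, not used on $Y$, to the parts of $J$ that $Y$ does not meet. Select a vertex of such a part if $\chi$ gives it the colour of its part. This is an independent selection with probability $1/(s-1)$. If it contains $X\setminus Y$ for some $X\in H_Y$, then $X$ is rainbow. Thus $F_A$ forces $Y$, and so $Y\in F_A$. This contradicts the minimality of the members of $H_Y$.

*Counting transversals.* Let $Z$ be a transversal, and let $I_Z$ be the set of atoms $A$ such that some member of $F_A$ is contained in $Z$. It contains every input atom of the program that is an edge of the clique on $Z$. By Claim 1 it does not contain the goal. The goal is derivable from that clique, so some rule has its body in $I_Z$ and its head outside $I_Z$.

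For each body atom of this rule, choose a minimal member of its family contained in $Z$. By (i), the union of these sets is not small. So the rule has two body atoms, and the union is $Z$. Thus $Z$ is determined by a rule and two minimal members. By Claim 2,

$$q^s\le N(K+1)^{2s}.$$

Finally, $K+1\le7s^3\ln(3sq)$.

q.e.d.

**Proof (Theorem 2)**

Let $k$ be large, $n\le k$, $t\le k/3$ and $n^t\ge2k$. Put $s=\lfloor k/t\rfloor$ and $q=\lfloor n^t/s\rfloor\ge2$. Then $q\ge n^t/(2s)$ and $\ln(3sq)\le2t\ln k$. Also $392\,s^7t^2\ln^2k\le392\,k^7\ln^2k\le k^8$. By Proposition 3, the number $N$ of rules of any $(s,q)$-clique program satisfies

$$N\ge(n^t/k^8)^s\ge n^{k-t}\,k^{-8k/t}.\tag{3}$$

Let $Q$ be a translation of $C_{k,t}$ with $c$ auxiliary constants. Take $n$ objects $o_1,\dots,o_n$ that do not occur in $Q$. Let $V_1,\dots,V_s$ be disjoint sets, each consisting of $q$ tuples of length $t$ over these objects. Represent a graph by the facts $E(u,v)$, for its edges with $u\in V_i$, $v\in V_j$ and $i<j$. In a solution of the body of $C_{k,t}$, the parts of $\bar x_1,\dots,\bar x_s$ strictly increase. So the clause fires exactly when there is a transversal clique.

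By safety, derivations of $Q$ use only the $n$ objects and the constants of $Q$. Write down all OI-instances over these values; there are at most $(n+c)!$ for each clause. An input atom that does not stand for a possible edge has the same truth value for all graphs. Delete it if it is true, and delete the rule if it is false. Split long bodies with new atoms. The result is an $(s,q)$-clique program with at most $|Q|(n+c)!$ rules. Hence

$$|Q|\ge\frac{n^{k-t}\,k^{-8k/t}}{(n+c)!}.\tag{4}$$

Both parts of the theorem are trivial for $c>k$, because $B_k\le k!$. Let $c\le k$ and $n=n_0$. Then $(n+c)!\le c!\,(2k)^n=2^{O(k)}c!$, and $n^k\ge2^{-O(k)}B_k$ by (2). For fixed $t$ and large $k$ we have $2k\le n^t\le2^k$, so (4) gives (b).

For (a), take $t=\lceil\ln k\rceil$, so that $k^{8k/t}\le e^{8k}$ and $n^t=2^{O(\log^2k)}$. Let $P_k$ consist of $C_{k,t}$, with $E$ now an invented predicate, and of the clauses

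$$E(x_1,\dots,x_{2t})\leftarrow U_{i_1}(x_1),\dots,U_{i_{2t}}(x_{2t}),\,W_{i_1\dots i_{2t}}(x_1)$$

for all $i_1,\dots,i_{2t}\le n$. This program has the required width and size. Represent a graph by all the facts $U_i(o_i)$, together with $W_{i_1\dots i_{2t}}(o_{i_1})$ in place of each fact $E(o_{i_1},\dots,o_{i_{2t}})$. The same grounding argument gives (4) for every translation of $P_k$, and (a) follows.

q.e.d.

**Proof (Corollary 1)**

For $0\le c\le2k$ we have $\ln c!=c\ln k\pm O(k)$. By (2),

$$\ln(B_k/c!)=(h(k)-c)\ln k\pm O(k).$$

Moreover, $B_k/c!$ does not increase with $c$. So this logarithm is at most $-\gamma k+O(k)$ in case (a), and at least $\gamma k-O(k)$ in case (b). Take $\gamma$ large and apply Theorems 1 and 2(a). For large $k$ we have $\ln\ln k\ge\gamma$, so $c\ge k$ falls under (a).

q.e.d.

**Proof (Proposition 4)**

Use the databases for $C_{k,t}$ from the proof of Theorem 2, with $t=32$ and $n=\lceil\sqrt k\rceil$. Add $m_0$ *spare* objects that do not occur in $Q$. For each spare object $b$, add the fact $E(\bar b,\bar o)$, where $\bar b=(b,\dots,b)$ and $\bar o=(o_1,\dots,o_1)$.

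The answer of the clause is unchanged. Indeed, $\bar b$ has no incoming edge, so it could only be the value of $\bar x_1$. This would force $\bar x_2=\bar x_3=\bar o$, but $E(\bar o,\bar o)$ is absent.

Ground $Q$ as before, and identify ground atoms that differ by a permutation of the spare objects. Each database, and hence its least model, is invariant under these permutations. So the identified program derives a class of atoms exactly when its members were derivable.

Up to such a permutation, an OI-instance of a clause is determined by which variable, if any, receives each of the $n+c$ other values. There are at most $(|Q|+1)^{n+c}$ possibilities. We obtain a clique program with at most $(|Q|+1)^{n+c+1}$ rules. By (3), it has at least $k^{k/4-16}\ge k^{k/5}$ rules. Since $n+1\le\sqrt k+2$, the bound follows.

q.e.d.

**Proof (Proposition 5)**

Deciding whether a Datalog program derives a nullary goal is EXPTIME-hard, even when the only constants are $0$ and $1$ [Dantsin et al., 01]. Replace these constants by variables constrained by two unary input predicates. The problem then concerns a constant-free program on a database with two objects.

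Suppose a translation $Q$ could be computed in polynomial time. Name the two objects differently from the constants of $Q$. Each clause of $Q$ has at most $(c+2)!$ OI-instances, and a stratified propositional program can be evaluated in polynomial time. This would give EXPTIME $=$ P, contrary to the time hierarchy theorem.

q.e.d.

**Proof (Theorem 3)**

*Upper bound.* We use the standard passage from treewidth to few variables [Kolaitis & Vardi, 00]. Take a rooted tree decomposition of width $w$ with $O(|C|)$ bags. Assign each body atom to a bag that contains its variables. Define $Dom$ by the clauses $Dom(x)\leftarrow\beta$, for each body atom $\beta$ and each variable $x$ of $\beta$.

Give each bag a predicate on the variables that it shares with its parent; at the root this is the goal. Define it by one clause. The body consists of the atoms assigned to the bag, the atoms for its children, and $Dom(x)$ for each variable $x$ of the bag. This program is equivalent to $C$, has polynomial size and has width at most $w+1$. Apply Theorem 1.

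*Lower bound.* There is an absolute $\eta_0>0$ such that every graph of sufficiently large treewidth $w$ has a $g\times g$ grid minor with $g\ge w^{\eta_0}$ [Chekuri & Chuzhoy, 16]. Put $s=\lfloor g^{1/9}\rfloor$ and $q=s^8$, and take an $sq\times sq$ grid minor of the graph of $C$. Index both its rows and its columns by the vertices of $V_1,\dots,V_s$, listed part by part.

Given a graph $G$ on these parts, we ask for a value $(\alpha,\beta,\varphi)\in\{0,1\}^3$ in each cell, subject to the following constraints.

- Horizontal neighbours have the same $\alpha$, and vertical neighbours have the same $\beta$. On the diagonal, $\alpha=\beta$.
- In the first row, $\varphi=1$ in the last column of each part. Also in the first row, $\varphi=1$ requires that either $\beta=1$, or the left neighbour belongs to the same part and has $\varphi=1$.
- If $u$ and $v$ lie in different parts, cell $(u,v)$ may have $\alpha=\beta=1$ only if $uv$ is an edge of $G$.

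The first constraint selects a set of vertices. The second can be met exactly when this set meets every part. The third makes selected vertices from different parts adjacent. So the constraints are satisfiable exactly when $G$ has a transversal clique.

In the minor, each cell is a connected set of variables of $C$. Impose on each of these variables the unary constraints of its cell. Require adjacent variables in one cell to be equal. Require adjacent variables in neighbouring cells to obey the binary constraints of those cells. Leave the other variables unconstrained.

Given a translation $Q$, use eight objects outside $Q$ as the values. For each body atom, put into the database all its instances that obey the constraints among its own variables. Every variable, and every adjacent pair of variables, occurs in some atom, and no predicate is repeated. Hence $C$ fires exactly when $G$ has a transversal clique.

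Each ground input atom is either never present, or present exactly when $G$ contains a certain set of edges. This set has at most one edge for each argument of the atom. Ground $Q$, delete the rules that use an atom of the first kind, and replace each atom of the second kind by its edge atoms. After splitting bodies, we have an $(s,q)$-clique program with at most $|Q|(c+8)!$ rules. By Proposition 3, for large $s$,

$$|Q|\,(c+8)!\ge\Big(\frac{s^2}{49\ln^2(3s^9)}\Big)^s\ge2^s .$$

Take $\eta=\eta_0/10$ and $w_0$ large enough that $s\ge w^\eta$.

q.e.d.
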